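# Counting Constraints to Decide When Batch-Independent Normalization Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer normalization lets deep random networks collapse to channel-wise constants. Instance normalization prevents this, but imposes many constraints on the activations of each input. We ask how many constraints it takes to prevent collapse. For norms that center and whiten blocks of channels, the answer is governed by a *load* $f$: the number of mean constraints plus twice the number of covariance constraints, per channel. Let $\rho=\gamma^2/(\gamma^2+\beta^2)$, where $\gamma,\beta$ are the root mean squares of the scale and shift parameters. In wide random convolutional networks, we prove that: (i) at most a fraction $5f/(1-\rho)$ of the power escapes collapse; (ii) a norm whose blocks have equal loads collapses if and only if $f\le1-\rho$, which gives group normalization the critical group size $3+3\gamma^2/\beta^2$; (iii) the surviving pixel-scale power is at most $f/(1-\rho+\rho f)$, and this bound is optimal. It is approached by concentrating the constraints on a few channels.

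## 1 Introduction

Batch Normalization (BN) [2] has many batch-independent substitutes. They include Layer Normalization (LN) [3], Instance Normalization (IN) [4], Group Normalization (GN) [5], Filter Response Normalization (FRN) [6] and Group Whitening (GW) [7]. Each computes some moments of the activations of a single input and forces them to fixed values.

Labatie, Masters, Eaton-Rosen and Luschi [1] identified a failure mode at each end of this family. With LN, deep random networks collapse to functions that are constant in each channel. With IN there is no collapse, but a layer of width $C$ must satisfy $2C$ constraints for every input. They argued informally that GN is a compromise between the two. This leaves open whether the two failure modes are tied together, or whether a well-chosen small set of moments could escape both.

We show that they are tied together, and we compute the terms of the trade. Our contributions are: (i) a bound showing that, in a class containing all five batch-independent norms above, keeping a fixed fraction of the power out of collapse takes a number of constraints proportional to the width; (ii) an exact criterion and rate for collapse in wide networks, valid from any non-constant inputs and for any positive homogeneous activation function; (iii) the optimal trade-off at the pixel scale, together with a norm that approaches it.

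We first recall what is known about each failure mode.

## 2 The two failure modes

**Collapse.** Theorem 1 of [1] states that, in wide random networks with LN, the non-constant part of the pre-activations at layer $l$ has power at most about $\rho^{l-1}$. This is an instance of the ordered phase in the mean-field theory of signal propagation [8, 9, 10]. For GN, Lubana et al. [12] argue by analogy and experiment that the rank of the activations is at least of order $\sqrt{\text{width}/\text{group size}}$. Kim et al. [13] choose the number of groups from a one-layer gradient calculation. Neither work gives a threshold. The closest calculation to ours is the mean-field theory of BN by Yang et al. [11], where inverse chi-square moments along the batch axis produce factors $(B-1)/(B-3)$ at batch size $B$.

*We aim to decide exactly when collapse occurs.*

**Constraints.** Huang et al. [7] measure the cost of a norm by its *constraint number*, the number of equations that its output must satisfy. The same count is used in [1] to describe how IN alters expressivity. To our knowledge, no theorem has related this count to collapse.

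*We aim to find how much protection against collapse a given count can buy.*

## 3 Theoretical framework of analysis

**Propagation.** As in [1], an input $\mathbf x=\mathbf z^0\in\mathbb R^{H\times W\times C_0}$ is drawn uniformly from a finite dataset $\mathcal D$. Positions are denoted by $\alpha$ and channels by $c$. Layer $l$ has $C$ channels and computes
$$
\mathbf x^l=\boldsymbol\omega^l*\mathbf z^{l-1},\qquad
\mathbf y^l=\operatorname{Norm}(\mathbf x^l),\qquad
\mathbf z^l_{\alpha,c}=\phi(\boldsymbol\gamma^l_c\mathbf y^l_{\alpha,c}+\boldsymbol\beta^l_c).
$$
Convolutions are periodic, with unit stride and arbitrary kernel sizes. The function $\phi$ is nonzero and positive homogeneous, for example ReLU.

**Blocks.** A *block of shape* $(a,b,k)$ consists of $ab$ channels arranged as an $a\times b$ matrix, together with an orthogonal projector $\Pi$ of rank $k$ on $\mathbb R^b$. We require $a=1$ or $a\le b-k$. For one input, let $X_\alpha\in\mathbb R^{a\times b}$ be the block's activations and let $\bar X=\mathbb E_\alpha X_\alpha$. The block outputs
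$$
Y_\alpha=S^{-1/2}(X_\alpha-\bar X\Pi),\qquad
S=\tfrac1b\,\mathbb E_\alpha\big[(X_\alpha-\bar X\Pi)(X_\alpha-\bar X\Pi)^{\mathsf T}\big],\tag{1}
$$
with $Y=0$ if $S$ is singular. When $S$ is invertible, the output satisfies $ak$ mean constraints, $\bar Y\Pi=0$, and $a(a+1)/2$ covariance constraints, $\frac1b\mathbb E_\alpha Y_\alpha Y_\alpha^{\mathsf T}=I$. Counting the latter twice and dividing by $ab$ gives the block's *load*, $(k+a+1)/b$.

**Table 1: Shapes and loads.** When $k=1$, $\Pi$ projects on constant vectors.

| Norm | Shape | Load |
|---|---|---|
| GN with groups of $g$ channels (LN: $g=C$) | $(1,g,1)$ | $3/g$ |
| IN | $(1,1,1)$ | $3$ |
| FRN | $(1,1,0)$ | $2$ |
| GW with $a$ groups of $b>a$ channels | $(a,b,1)$ | $(a+2)/b$ |
| Channel-wise centering with a shared scale | $(1,b,b)$ | $1+2/b$ |

**Designs.** A *design* is a partition of $d$ channels into blocks. If block $j$ has load $f_j$ and holds a fraction $w_j$ of the channels, the design has *load* and *gain*
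$$
f=\sum_jw_jf_j,\qquad \chi=\sum_j\frac{w_j}{1-f_j},
$$
with $\chi=\infty$ if some $f_j\ge1$. The design is *even* if all $f_j$ are equal. A layer applies $G$ copies of the design, so $C=Gd$. If the layer imposes $m_1$ mean constraints and $m_2$ covariance constraints, then $f=(m_1+2m_2)/C$.

**Power decomposition.** In [1], the power $\mathcal P(\mathbf y^l)$ is split into a dataset-scale term $\mathcal P^{(1)}$, an instance-scale term $\mathcal P^{(2)}$ and pixel-scale terms $\mathcal P^{(3)},\mathcal P^{(4)}$. We need two combinations, the *non-collapsed power* and the *pixel-scale power*:
$$
\mathcal P-\mathcal P^{(1)}=\mathbb E_c\operatorname{Var}_{\mathbf x,\alpha}[\mathbf y^l_{\alpha,c}],\qquad
\mathcal P^{(3)}+\mathcal P^{(4)}=\mathbb E_{\mathbf x,c}\operatorname{Var}_\alpha[\mathbf y^l_{\alpha,c}].
$$

**Definition 1 (random net).** All parameters are independent. The weights of each layer are i.i.d. centered Gaussian. The scale and shift parameters have laws $\nu_{\boldsymbol\gamma},\nu_{\boldsymbol\beta}$, with finite fourth moments and root mean squares $\gamma,\beta>0$. The law $\nu_{\boldsymbol\beta}$ is symmetric and has no atoms. No input of $\mathcal D$ is constant in $\alpha$. We set $\rho=\gamma^2/(\gamma^2+\beta^2)$.

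For a fixed design and layer, the two powers converge in probability as $G\to\infty$ (Lemma 3). We write $v_l$ for the limit of the non-collapsed power and $p_l$ for the limit of the pixel-scale power, so $0\le p_l\le v_l\le1$. The net *collapses* if $v_l\to0$ as $l\to\infty$.

## 4 Collapse under a budget of constraints

Our first two results hold however the constraints are arranged.

**Theorem 1 (few constraints force near-collapse)** [C]. *For every design and every $l\ge1$,*
$$
v_l\le\rho^{l-1}+\frac{5f}{1-\rho}.
$$

**Theorem 2 (the obstruction holds at every width)** [D]. *Let $G=1$, so that the design is any partition of the $C$ channels into blocks. There is a constant $K$, depending only on $\nu_{\boldsymbol\gamma},\nu_{\boldsymbol\beta}$, such that for all $C$ and $l$,*
$$
\mathbb E\big[\mathcal P(\mathbf y^l)-\mathcal P^{(1)}(\mathbf y^l)\big]^{1/2}\le\rho^{(l-1)/2}+\frac{K\sqrt f}{1-\sqrt\rho}.
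$$

**Discussion on the two failure modes.** Letting $f\to0$ in Theorem 1 gives back the bound of [1]. By Theorem 2, keeping a fixed fraction of the power out of collapse at large depth requires $m_1+2m_2=\Omega(C)$. So every norm in the class either nearly collapses or imposes a number of constraints of the same order as IN. This covers LN, GN with a fixed number of groups, and GW with $o(\sqrt C)$ groups.

We next determine exactly when collapse is complete.

**Theorem 3 (collapse is decided by $\rho\chi$)** [E]. *For every design:*

- *if $\rho\chi\le1$, the net collapses, with $v_l=O((\rho\chi)^l)$ and $v_l^{1/l}\to\rho\chi$;*
- *if $\rho\chi>1$, then $\liminf_l v_l\ge\liminf_l p_l\ge c>0$, where $c$ depends only on the design, $HW$, $\phi$, $\nu_{\boldsymbol\gamma}$ and $\nu_{\boldsymbol\beta}$.*

*In particular, an even design collapses if and only if*
$$
m_1+2m_2\le(1-\rho)\,C.
$$

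**Discussion on the threshold.** For even designs, only the weighted count matters. The shapes of the blocks, the activation function, the kernel sizes and the data play no role. The weights $1$ and $2$ come from the mean of an inverse Wishart matrix. Centering removes $k$ degrees of freedom from $S$. Inversion costs $a+1$ more, which is twice the number of covariance constraints per row.

**The critical group size of GN.** With many groups of size $g$, GN collapses if and only if
$$
g\ge3+3\gamma^2/\beta^2,
$$
and its rate is then $\rho g/(g-3)$ per layer. For whitening blocks of shape $(a,b,1)$, the condition is $b\ge(a+2)(1+\gamma^2/\beta^2)$. The random nets simulated in [1] have $\rho=26/27$, which gives a critical group size of $81$. The group size $8$ used there lies on the non-collapsing side.

## 5 Spending the budget optimally

By Jensen's inequality, a design of load $f<1$ has $\chi\ge1/(1-f)$, with equality exactly for even designs. At a given load, even designs such as GN are therefore the most prone to collapse.

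Consider instead the *split design*. It consists of a block $(1,b_1,b_1)$, in which each channel is centered separately, and a block $(1,b_2,1)$, which acts as LN on the remaining channels. Treating part of the channels instance-wise goes back to IBN-Net [14], where the other channels use BN.

**Theorem 4 (optimal trade-off at the pixel scale)** [F]. *Fix $f\in(0,1)$. Every design of load at most $f$ satisfies*
$$
\limsup_{l\to\infty}p_l\le\frac{f}{1-\rho+\rho f}.
$$
*Conversely, for every $\varepsilon>0$ there is a split design of load at most $f$ such that:*

- *for every $\phi$, $p_l\ge f-\varepsilon$ at all layers;*
- *for $\phi=\mathrm{identity}$, $\displaystyle\liminf_{l\to\infty}p_l\ge\frac{f}{1-\rho+\rho f}-\varepsilon$.*

**Discussion on optimality.** Since $v_l\ge p_l$, the linear dependence on $f$ in Theorem 1 is optimal for every $\phi$. For $\phi=\mathrm{identity}$, the term $5f/(1-\rho)$ is optimal up to an absolute constant whenever $f\le1-\rho$.

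The gap between designs can be large. Take $\rho=26/27$ and $f=3/128$. GN with groups of $128$ channels collapses for every $\phi$. Split designs with the same budget never collapse, and in linear nets they can keep $39\%$ of the power at infinite depth.

## 6 Summary and limitations

For norms that center and whiten blocks of channels, a weighted count of constraints bounds the power that escapes collapse. For even designs, it decides collapse exactly. This supports looking beyond per-input moments, as the Proxy Normalization of [1] does. That method lies outside our class, and we make no claim about it.

Our results concern random non-residual networks without a numerical stability constant. Theorems 1, 3 and 4 let the number of copies grow before the depth. We do not treat overlapping blocks or position-dependent statistics. The constraint count is only one measure of lost expressivity, and we have not tested the split design in training.

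## A Additional notations

**Arrays.** Let $n=HW$ and $F=(\phi(1)^2+\phi(-1)^2)/2$. A bare $\mathbb E$ is the expectation over random parameters. For a random array $A=(A_{\alpha,c})$, set $|A|^2=\mathbb E_{\alpha,c}A_{\alpha,c}^2$ and $\|A\|^2=\mathbb E|A|^2$. The inner product $\langle\cdot,\cdot\rangle$ is that of $\|\cdot\|$. We identify $\bar A=\mathbb E_\alpha A_\alpha$ with a constant image. For a family $A=(A_x)_{x\in\mathcal D}$, set
$$
p(A_x)=\|A_x-\bar A_x\|^2,\qquad v(A)=\mathbb E_x\big\|A_x-\mathbb E_{x'}\bar A_{x'}\big\|^2.
$$
The *Gram matrix* of the family has entries $\mathbb E\,\mathbb E_c[A_{x,\alpha,c}A_{x',\alpha',c}]$. A family $X$ is *standard* if its channels are i.i.d. centered Gaussian vectors indexed by $(x,\alpha)$, and $\|X_x\|=1$ for all $x$.

**Regression on the spatial mean.** For a single array, set
$$
r(A)=\min_{\kappa\in\mathbb R^n}\|A-\bar A-\kappa\bar A\|^2,\qquad t(A)=p(A)-r(A),
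$$
where $(\kappa\bar A)_{\alpha,c}=\kappa_\alpha\bar A_c$. At a minimizer, $t(A)=\mathbb E_\alpha[\kappa_\alpha^2]\|\bar A\|^2$. If $X$ is standard, Gaussian regression gives
$$
X=\bar X+\kappa\bar X+\eta,\qquad \eta\text{ independent of }\bar X,\qquad\|\eta\|^2=r(X).\tag{2}
$$

**The limit net.** It has $d$ channels. Let $Z^0$ be the inputs rescaled to unit power. Let $X^l$ have i.i.d. centered Gaussian channels, with Gram matrix equal to that of $Z^{l-1}$ averaged over simultaneous shifts of $(\alpha,\alpha')$ by the kernel offsets. Then set
$$
Y^l_x=\operatorname{Norm}(X^l_x),\qquad Z^l=\frac{\phi(\boldsymbol\gamma^lY^l+\boldsymbol\beta^l)}{\sqrt{F(\gamma^2+\beta^2)}}.\tag{3}
$$
The quantities $\|A_x\|^2$, $\|A_x-A_{x'}\|^2$, $p$ and $v$ are shift-invariant linear functions of the Gram matrix, so *the convolution step preserves them*. The quantity $r$ is shift-invariant and is a minimum of linear functions, so *the convolution step cannot decrease it*.

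**Wishart matrices.** Let $A$ be an $a\times b'$ matrix of independent standard Gaussians, with $b'\ge a$. Each diagonal entry of $(AA^{\mathsf T})^{-1}$ is the inverse of a chi-square variable with $b'-a+1$ degrees of freedom [16, Theorem 3.2.12]. Taking $b'=b-k$, a block of load $f_j$ therefore satisfies
$$
\tfrac1a\,\mathbb E\operatorname{tr}\big(\tfrac1bAA^{\mathsf T}\big)^{-1}=
\begin{cases}1/(1-f_j)&\text{if }f_j<1,\\ \infty&\text{otherwise.}\end{cases}\tag{4}
$$

## B Required lemmas

The sign symmetry behind Lemma 1(a,b) is the one used in the proof of Theorem 1 of [1].

**Lemma 1 (activation step).** *Let $Y$ be a family with the same law as $-Y$, independent of $\boldsymbol\gamma,\boldsymbol\beta$. Define $Z$ by (3).*

(a) *$\|Z_x\|^2=\rho\|Y_x\|^2+1-\rho$.*

(b) *Any two entries $i,i'$ of one channel satisfy $\mathbb E(Z_i-Z_{i'})^2\le\rho\,\mathbb E(Y_i-Y_{i'})^2$, with equality if $\phi=\mathrm{identity}$. The same therefore holds for $p$, $v$ and squared distances between inputs.*

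(c) *If $|Y_x|\le1$, then $p(Z_x)\ge c_0\,p(Y_x)$, where $c_0>0$ depends only on $nd,\phi,\nu_{\boldsymbol\gamma},\nu_{\boldsymbol\beta}$.*

**Proof.** For real $s,s'$,
$$
\phi(s)^2+\phi(-s)^2=2Fs^2,\qquad
(\phi(s)-\phi(s'))^2+(\phi(-s)-\phi(-s'))^2\le2F(s-s')^2.
$$
The second relation is an equality when $ss'\ge0$. Otherwise it follows from $|\phi(1)\phi(-1)|\le F$. Averaging over the joint sign flip of $(Y,\boldsymbol\beta)$ gives (a) and (b).

For (c), the first relation gives, for real $g,h,y$,
$$
\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\phi(\epsilon gy+\epsilon'h)^2=8Fghy.
$$
Subtract this identity at two values with $|y|,|y'|\le\sqrt{nd}$, and factor the differences of squares:
$$
8F|gh|\,|y-y'|\le2\sqrt{2F}\big(|g|\sqrt{nd}+|h|\big)\sum_{\epsilon,\epsilon'}\big|\phi(\epsilon gy+\epsilon'h)-\phi(\epsilon gy'+\epsilon'h)\big|.
$$
Divide by the prefactor on the right, square, and take expectations with $(g,h)=(\boldsymbol\gamma_c,\boldsymbol\beta_c)$. The signs of $Y$ and $\boldsymbol\beta$ can be flipped separately, and $\boldsymbol\gamma_c\boldsymbol\beta_c\ne0$ with positive probability. This gives (c). ∎

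**Lemma 2 (normalization step).** *Let $X$ be a standard family on one block, whose load we denote here by $f$. Fix an input $x$ and write $p=p(X_x)$.*

(a) *$S$ is almost surely invertible if $a\le b-k$ or $p>0$. If $f<1$, then $\frac1a\mathbb E\operatorname{tr}S^{-1}\le1/(1-f)$.*

(b) *$\|Y_x-X_x\|^2\le2f$.*

(c) *$v(Y)\le v(X)+5f$.*

(d) *If $f<1$, then $\displaystyle p(Y_x)\le\frac{p}{1-f+fp}$. If also $p<1$, then $\displaystyle\|Y_x-\operatorname{Norm}(\bar X_x)\|^2\le\frac{p}{(1-f)(1-p)}$.*

(e) *$p(Y_x)\ge p/(3a)$.*

**Proof.** We omit $x$ when it is fixed. Write $S=T+V$, where
$$
T=\tfrac1b\bar X(I-\Pi)\bar X^{\mathsf T},\qquad
V=\tfrac1b\mathbb E_\alpha(X_\alpha-\bar X)(X_\alpha-\bar X)^{\mathsf T}.
$$
When $S$ is almost surely invertible, $p(Y)=\frac1a\mathbb E\operatorname{tr}(S^{-1}V)$. We also have $\frac1a\operatorname{tr}S\le|X|^2$.

**Proof of (a).** We have $S\succeq\frac1b\mathbb E_\alpha X_\alpha(I-\Pi)X_\alpha^{\mathsf T}$. Since $\|X\|=1$, the right side is a deterministic convex combination of possibly dependent matrices, each distributed as $\frac1bAA^{\mathsf T}$ with $A$ of size $a\times(b-k)$. This gives invertibility when $a\le b-k$. Convexity of $M\mapsto\operatorname{tr}M^{-1}$ and (4) give the bound. In the remaining case $a=1$ and $k=b$, so $S=V$, which is almost surely positive if $p>0$.

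**Proof of (b).** Since $\bar Y\Pi=0$, we have $\langle Y,X\rangle=\frac1a\mathbb E[\operatorname{tr}S^{1/2};\,S\text{ invertible}]\ge0$. This settles the case $f\ge1$. If $f<1$, Jensen's inequality and (a) give $\langle Y,X\rangle\ge\sqrt{1-f}\ge1-f$.

**Proof of (c).** We may assume $f\le1/5$. Let $M=\mathbb E_x\bar X_x$, $u=\|M\|^2=1-v(X)$ and $\theta=1-k/b$. Comparing $\mathbb E_x\bar Y_x$ with $M(I-\Pi)$ gives
$$
1-v(Y)=\|\mathbb E_x\bar Y_x\|^2\ge2\,\mathbb E_x\langle Y_x,M(I-\Pi)\rangle-\theta u.\tag{5}
$$
Fix $x$, and let $R$ be the symmetric part of $\frac1b\bar X_x(I-\Pi)M^{\mathsf T}$. Then
$$
\langle Y_x,M(I-\Pi)\rangle=\tfrac1a\mathbb E\operatorname{tr}(S^{-1/2}R),\qquad \mathbb ER=\theta c_xI,
$$
where $c_x=\langle\bar X_x,M\rangle$ satisfies $|c_x|\le1$ and $\mathbb E_xc_x=u$.

After a rotation of the columns, each entry of $bR$ is a sum of $b-k$ i.i.d. terms. Their variance is at most $2$ on the diagonal and at most $1$ off it. Hence
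$$
\tfrac1a\mathbb E\|R-\theta c_xI\|_{\mathrm F}^2\le(a+1)/b\le f.
$$
Put $h=\frac1a\mathbb E\operatorname{tr}S^{-1/2}$. Jensen's inequality, $\frac1a\mathbb E\operatorname{tr}S\le1$ and (a) give $1\le h\le(1-f)^{-1/2}$. Hence
$$
\tfrac1a\mathbb E\|S^{-1/2}-I\|_{\mathrm F}^2\le\frac1{1-f}-2h+1\le\frac f{1-f}.
$$
By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\tfrac1a\mathbb E\operatorname{tr}(S^{-1/2}R)
&=\theta c_xh+\tfrac1a\mathbb E\operatorname{tr}\big[(S^{-1/2}-I)(R-\theta c_xI)\big]\\
&\ge\theta c_x+1-\frac{1+f}{\sqrt{1-f}}\ \ge\ \theta c_x-2f.
\end{aligned}
$$
The last step uses $f+4f^2\le1$. Now (5) gives $1-v(Y)\ge\theta u-4f\ge u-5f$.

**Proof of (d).** The first bound is trivial for $p=1$, so let $m=1-p>0$. With $t=t(X)$ and $r=r(X)$, decomposition (2) gives
$$
\mathbb E[V\mid\bar X]=\frac tm\Big(T+\tfrac1b\bar X\Pi\bar X^{\mathsf T}\Big)+rI.
$$
The matrix $\frac1b\bar X\Pi\bar X^{\mathsf T}$ is independent of $T$ and has mean $(mk/b)I$. By (4) and $k/b\le f$,
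$$
Q:=\tfrac1a\mathbb E\operatorname{tr}(T^{-1}V)=\frac tm\Big(1+\frac{k/b}{1-f}\Big)+\frac r{m(1-f)}\le\frac p{(1-p)(1-f)}.
$$
The eigenvalues of $S^{-1}V$ are the images of those of $T^{-1}V$ under the concave increasing map $s\mapsto s/(1+s)$. So $p(Y)\le Q/(1+Q)$, which gives the first bound.

For the second bound, note that $\langle Y,\operatorname{Norm}(\bar X)\rangle=\frac1a\mathbb E\operatorname{tr}(S^{-1/2}T^{1/2})$. Let $(\sigma_i,e_i)$ and $(\tau_j,e'_j)$ be orthonormal eigensystems of $S$ and $T$. Since $s^{-1/2}\ge1-(s-1)/2$,
$$
\operatorname{tr}(S^{-1/2}T^{1/2})=\sum_{i,j}(e_i\cdot e'_j)^2(\sigma_i/\tau_j)^{-1/2}\ge a-\tfrac12\operatorname{tr}(T^{-1}V).
$$
Both arrays have unit norm, so their squared distance is at most $Q$.

**Proof of (e).** Assume $p>0$, and let $U=|X-\bar X|^2$. Then $\operatorname{tr}(S^{-1}V)\ge\operatorname{tr}V/\operatorname{tr}S\ge U/|X|^2$. By the Cauchy–Schwarz inequality and the Gaussian fourth moment,
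$$
p^2\le\mathbb E\big[U/|X|^2\big]\,\mathbb E\big[U|X|^2\big]\le3p\,\mathbb E\big[U/|X|^2\big].\qquad∎
$$

**Lemma 3 (wide limit).** *Every $X^l$ is standard, has $p(X^l_x)>0$ for all $x$, and has almost surely invertible matrices $S$. The limits of Section 3 exist, with $v_l=v(Y^l)$ and $p_l=\mathbb E_xp(Y^l_x)$.*

**Proof.** The first assertion holds at $l=1$ because inputs are not constant. It propagates by Lemmas 2(a,e) and 1(a,c).

In the finite net, the norm is invariant under rescaling each input's activations, so we may rescale the inputs and the $\mathbf z^l$ as in the limit net. Given the earlier layers, the channels of $\mathbf x^l$ are i.i.d. Gaussian. Their covariance is proportional to the shift-averaged empirical Gram matrix of $\mathbf z^{l-1}$. The $G$ copies are thus conditionally i.i.d., and the entries of $\mathbf y^l$ are bounded by $\sqrt{nd}$.

By Chebyshev's inequality, the empirical Gram matrices of $\mathbf y^l$ and $\mathbf z^l$ differ from their conditional means by $O_{\mathbb P}(G^{-1/2})$. By dominated convergence, these means are continuous in the covariance at any point where all $S$ are almost surely invertible. Induction on $l$ gives convergence of the Gram matrices. Both powers are linear functions of them. ∎

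The next lemma uses the standard Hermite expansion of correlation maps, as in [15].

**Lemma 4 (constant images).** *If $\chi<\infty$, there is $\chi'<\chi$ such that any standard pair of constant images satisfies*
$$
\|\operatorname{Norm}(\xi)-\operatorname{Norm}(\xi')\|^2\le\chi'\|\xi-\xi'\|^2.
$$

**Proof.** Consider block $j$, and put $b'=b-k\ge a+2$. After a rotation of the columns, the block computes $N(A)=\sqrt b\,(AA^{\mathsf T})^{-1/2}A$ for a standard Gaussian $a\times b'$ matrix $A$.

At $A=[\operatorname{diag}(\sigma)\;\,0]$, differentiating the polar decomposition gives
$$
\frac{dN_{ii'}}{\sqrt b}=\frac{dA_{ii'}-dA_{i'i}}{\sigma_i+\sigma_{i'}}\quad(i'\le a),\qquad
\frac{dN_{ii'}}{\sqrt b}=\frac{dA_{ii'}}{\sigma_i}\quad(i'>a).
$$
Use orthogonal equivariance and $4/(\sigma_i+\sigma_{i'})^2\le(\sigma_i^{-2}+\sigma_{i'}^{-2})/2$. The Jacobian then satisfies
$$
\|\nabla N\|_{\mathrm F}^2\le\Big(b'-\frac{a+1}2\Big)\,b\sum_i\sigma_i^{-2},\qquad\text{so by (4),}\qquad
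\frac{\mathbb E\|\nabla N\|_{\mathrm F}^2}{ab}\le\frac{1-1/b}{1-f_j}.
$$
The map $N$ is bounded, and smooth outside a set of codimension $b'-a+1\ge3$. Almost every coordinate line misses that set, so $N$ belongs to the Gaussian Sobolev space $W^{1,2}$.

Let $N_i$ be its Hermite components, and let $c$ be the entrywise correlation of $\xi,\xi'$. On this block, the squared distance between the outputs is
$$
2\sum_i(1-c^i)\|N_i\|^2\le2(1-c)\sum_ii\|N_i\|^2=\|\xi-\xi'\|^2\,\frac{\mathbb E\|\nabla N\|_{\mathrm F}^2}{ab}.
$$
Averaging over blocks proves the lemma. ∎

**Lemma 5 (growth near collapse).** *Suppose that all blocks have $a\le b-k$, and let $0<\lambda<\rho\chi$. Put $\epsilon=\min\{1,\rho(1-\rho)/(2\lambda)\}$ and $L=r+\epsilon t$. There is $p_*>0$ such that every standard array $X$ with $0<p(X)\le p_*$ satisfies $L(Z)\ge\lambda L(X)$, where $Z$ is given by (3).*

**Proof.** Suppose not. Then there are standard arrays $X^{(i)}$ with $0<q_i=p(X^{(i)})\to0$ and $L(Z^{(i)})<\lambda L(X^{(i)})$. By (2), we can realize them as
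$$
X^{(i)}=\sqrt{1-q_i}\,\xi+\sqrt{q_i}\,\big(\kappa^{(i)}\xi+\eta^{(i)}\big).
$$
Here $\xi$ is a standard constant image, and each $\eta^{(i)}$ is a linear image of one white noise independent of $\xi$. Both $\kappa^{(i)}$ and $\eta^{(i)}$ have zero spatial mean. Along a subsequence, $\kappa^{(i)}\to\kappa$ and $\eta^{(i)}\to\eta$ almost surely. Put $\hat t=\mathbb E_\alpha\kappa_\alpha^2$ and $\hat r=\|\eta\|^2$. Then $\hat t+\hat r=1$ and $L(X^{(i)})/q_i\to\hat r+\epsilon\hat t$.

Let $\sqrt{q_i}\,\zeta^{(i)}$ be the minimizer defining $r(Z^{(i)})$. Since $p(Z^{(i)})\le\lambda q_i/\epsilon$, we have $\|\bar Z^{(i)}\|\to1$ and $\zeta^{(i)}$ is bounded. We may assume $\zeta^{(i)}\to\zeta$.

Let $B$ act on each block by left multiplication with $T^{-1/2}$, where $T$ is computed from $\xi$. Put $Y^\infty=\operatorname{Norm}(\xi)$ and $\tilde Y=\boldsymbol\gamma Y^\infty+\boldsymbol\beta$. Almost surely,
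$$
\bar Y^{(i)}\to Y^\infty,\qquad (Y^{(i)}-\bar Y^{(i)})/\sqrt{q_i}\to B(\kappa\xi+\eta).
$$
Since $\nu_{\boldsymbol\beta}$ has no atoms, $\phi$ is almost surely linear near every entry of $\tilde Y$. Fatou's lemma gives
$$
\liminf_i\frac{r(Z^{(i)})}{q_i}\ge\frac{\big\|\phi'(\tilde Y)\big(\boldsymbol\gamma B(\kappa\xi+\eta)-\zeta\tilde Y\big)\big\|^2}{F(\gamma^2+\beta^2)}.
$$
Flipping the signs of $(\xi,\eta,\boldsymbol\beta)$ together lets us replace $\phi'(\tilde Y)^2$ by $F$. Flipping $\eta$ and $\boldsymbol\beta$ separately removes their cross terms. The right side thus equals, in $[0,\infty]$,
$$
\rho\|B\eta\|^2+\rho\|\kappa B\xi-\zeta Y^\infty\|^2+(1-\rho)\,\mathbb E_\alpha\zeta_\alpha^2.
$$
By (4), $\|B\eta\|^2=\chi\hat r$, with the convention $\infty\cdot0=0$. Right multiplication by $I-\Pi$ in each block sends $B\xi$ to $Y^\infty$ and fixes $Y^\infty$. So the middle squared norm is at least $\mathbb E_\alpha(\kappa_\alpha-\zeta_\alpha)^2$. Finally,
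$$
\rho(\kappa_\alpha-\zeta_\alpha)^2+(1-\rho)\zeta_\alpha^2\ge\rho(1-\rho)\kappa_\alpha^2.
$$
Altogether,
$$
\liminf_iL(Z^{(i)})/q_i\ge\rho\chi\hat r+\rho(1-\rho)\hat t>\lambda(\hat r+\epsilon\hat t),
$$
which is a contradiction. ∎

## C Proof of Theorem 1

Average Lemma 2(c) over the blocks. With Lemma 1(b), this gives
$$
v_{l+1}\le v(X^{l+1})+5f=v(Z^l)+5f\le\rho v_l+5f.
$$
Since $v_1\le1$, summing the geometric series proves the theorem. ∎

## D Proof of Theorem 2

In this section, $Y^l=\mathbf y^l$ comes from the finite net and $Z^l$ is given by (3). Call $x$ *dead* at layer $l$ if $Z^l_x=0$, and *alive* otherwise. Put $\hat Z^l_x=Z^l_x/|Z^l_x|$ if $x$ is alive, and $\hat Z^l_x=0$ if it is dead.

By scale invariance, $Y^{l+1}=\operatorname{Norm}(X^{l+1})$, where $X^{l+1}$ is the convolution of $\hat Z^l$ with weights rescaled to variance $1/\text{fan-in}$. Given the earlier layers, each $X^{l+1}_x$ is standard or zero. Since $\sqrt v$ is a seminorm, Lemmas 2(b) and 1(b) give
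$$
\sqrt{v(Y^{l+1})}\le\sqrt{v(\hat Z^l)}+\sqrt{2f}\le\sqrt{\rho\,v(Y^l)}+\max_x\big(\mathbb E(|Z^l_x|-1)^2\big)^{1/2}+\sqrt{2f}.\tag{6}
$$

To bound the middle term, condition on the layers before $l$. Suppose first that $x$ is alive at layer $l-1$. Let $Z'_x$ be defined by (3) with $X^l_x$ in place of $Y^l_x$. Lemma 1(b), applied to the pair $(X^l_x,Y^l_x)$, and Lemma 2(b) give $\|Z^l_x-Z'_x\|^2\le2f$.

The variable $|Z'_x|^2$ is an average of $C$ i.i.d. terms of mean $1$. Their second moment is bounded in terms of $\nu_{\boldsymbol\gamma},\nu_{\boldsymbol\beta}$, because $\phi(s)^2\le2Fs^2$ and the Gaussian fourth moment bounds that of $\mathbb E_\alpha(X^l_{x,\alpha,c})^2$ by $3$. Now use $(s-1)^2\le(s^2-1)^2$ for $s\ge0$, together with $f\ge2/C$. We get
$$
\mathbb E\big[(|Z^l_x|-1)^2\mid\text{earlier layers}\big]\le K_1f,
$$
where $K_1$ depends only on $\nu_{\boldsymbol\gamma},\nu_{\boldsymbol\beta}$. In particular, $x$ dies with conditional probability at most $K_1f$.

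Suppose instead that $x$ is dead at layer $l-1$. Then $Y^l_x=0$, the conditional expectation above is at most $2$, and $x$ stays dead with probability at most $1/2$.

The probability $\pi_l$ that $x$ is dead thus satisfies $\pi_0=0$ and $\pi_l\le K_1f+\pi_{l-1}/2$. Hence $\pi_l\le2K_1f$ and $\mathbb E(|Z^l_x|-1)^2\le5K_1f$. Iterating (6) from $v(Y^1)\le1$ proves the theorem. ∎

## E Proof of Theorem 3

We will use that $L=\epsilon p+(1-\epsilon)r$ lies between $\epsilon p$ and $p$, and that the convolution step cannot decrease it.

**Case $\rho\chi\le1$.** All $f_j$ are less than $1$. Let $q_l=\max_xp(X^l_x)$. By Lemmas 2(d) and 1(b),
$$
q_{l+1}\le\Psi(q_l),\qquad\Psi(q)=\rho\sum_j\frac{w_jq}{1-f_j+f_jq}.
$$
The function $\Psi$ is continuous, and $\Psi(q)<\rho\chi q$ for $q>0$. Hence $q_l\to0$ and $q_l\le(\rho\chi)^{l-1}$. Also, $q_l\le\rho$ for $l\ge2$.

It remains to control the differences between inputs. For $l\ge2$, let $D_l=\max_{x,x'}\|X^l_x-X^l_{x'}\|$ and $\xi_x=\bar X^l_x/\|\bar X^l_x\|$. Then
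$$
\|X^l_x-\xi_x\|^2\le2q_l,\qquad\|Y^l_x-\operatorname{Norm}(\xi_x)\|^2\le\frac{\chi q_l}{1-\rho},
$$
where the second bound is Lemma 2(d). Lemma 4 and the triangle inequality give
$$
\|Y^l_x-Y^l_{x'}\|\le\sqrt{\chi'}\,D_l+K_2\sqrt{q_l},\tag{7}
$$
with $K_2$ independent of $l$. By Lemma 1(b), $D_{l+1}\le\sqrt{\rho\chi'}\,D_l+K_2\sqrt{q_l}$. Since $\rho\chi'<\rho\chi\le1$, we get $D_l\to0$ and $D_l^2=O((\rho\chi)^l)$. Now
$$
v_l\le p_l+\max_{x,x'}\|Y^l_x-Y^l_{x'}\|^2,\qquad p_l\le\chi q_l.
$$
With (7), this shows that $v_l\to0$ and $v_l=O((\rho\chi)^l)$.

For the matching lower bound, fix $x$ and $0<\lambda<\rho\chi$. Since $q_l\to0$, Lemma 5 gives $L(X^{l+1}_x)\ge\lambda L(X^l_x)>0$ for all large $l$. By Lemma 2(e), $\liminf_l v_l^{1/l}\ge\lambda$. Letting $\lambda\uparrow\rho\chi$ gives the rate.

**Case $\rho\chi>1$.** If some block $j$ has $k=b$, its output has zero spatial mean, so $p_l\ge w_j$ for all $l$.

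Otherwise every block has $a\le b-k$, and we apply Lemma 5 with some $\lambda\in(1,\rho\chi)$. Fix $x$ and put $L_l=L(X^l_x)\in(0,1]$. Lemmas 2(e) and 1(c) give $p(X^{l+1}_x)\ge c_1p(X^l_x)$ with $c_1=c_0/(3d)$. At each layer there are two possibilities:

- if $p(X^l_x)\le p_*$, then $L_{l+1}\ge\lambda L_l$;
- if $p(X^l_x)>p_*$, then $L_{l+1}\ge\epsilon c_1p_*$.

The second must occur at some layer, because $L_l\le1$. From the next layer on, $L_l\ge\epsilon c_1p_*$. Lemma 2(e) then gives $\liminf_lp(Y^l_x)\ge\epsilon c_1p_*/(3d)$ for every $x$.

**Even designs.** If $f<1$, then $\chi=1/(1-f)$, so $\rho\chi\le1$ is equivalent to $f\le1-\rho$. If $f\ge1$, both conditions fail. ∎

## F Proof of Theorem 4

**Upper bound.** Consider a block with $f_j<1$, and write $p=p(X_x)$. The bound $\psi=p/(1-f_j+f_jp)$ of Lemma 2(d) satisfies
$$
\psi-p=f_j(1-p)\psi\le f_j(1-p).
$$
So $p(Y_x)\le p+f_j(1-p)$ on this block. The same inequality is trivial when $f_j\ge1$. Averaging over blocks and inputs, and using Lemma 1(b), gives
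$$
p_{l+1}\le f+(1-f)\rho\,p_l.
$$
The right side is an increasing contraction in $p_l$, with fixed point $f/(1-\rho+\rho f)$.

**Lower bound.** Take the split design with $d$ large, $b_1=\lfloor fd\rfloor-5$ and $b_2=d-b_1$. Put $w=b_1/d$. The load is $w+5/d\le f$.

The first block has pixel-scale power exactly $1$, so $p_l\ge w$ for every $\phi$. On the second block, $V\le S\le|X|^2$, and $|X|^2$ has mean $1$ and variance at most $2/b_2$. Therefore
$$
p(Y)=\mathbb E\frac VS\ \ge\ \mathbb E\frac V{|X|^2}\ \ge\ \mathbb EV-\mathbb E\big|1-|X|^2\big|\ \ge\ p(X)-\sqrt{2/b_2}.
$$
For $\phi=\mathrm{identity}$, Lemma 1(b) is an equality. Hence $p_{l+1}\ge w-\sqrt{2/b_2}+(1-w)\rho\,p_l$, and
$$
\liminf_lp_l\ge\frac{w-\sqrt{2/b_2}}{1-\rho+\rho w}.
$$
As $d\to\infty$, we have $w\to f$ and $b_2\to\infty$, which proves both lower bounds. ∎
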